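# Covariance Change Points under Arbitrary Temporal Dependence: Minimax Rates for Every Number of Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing whether a $p\times p$ covariance matrix is constant over $T$ repeated measurements of a few Gaussian subjects. The level is required to hold in finite samples under every spatial and temporal dependence. We find the minimax detection rate for every $p$, every $T$ and every number $m$ of centered trajectories. Let $N$ be the effective length of the series under the alternative. If $m\ge2$, the smallest detectable squared Frobenius change is of order $p/(mN)$, as it is when the dependence is known. If $m=1$, consistent testing is still possible, and the rate is $\min\{p,\ p/\sqrt N+p^2/N\}$. The reason is that a sample kurtosis estimates the squared error of the sample covariance without bias, whatever the dependence. For alternatives with finite-range dependence and a known bound on the spatial covariance, the single-trajectory rate is $p/\sqrt N$ in every dimension. We also give simultaneous confidence intervals for multiple change points whose coverage needs no assumption on the dependence.

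## 1. Introduction

In fMRI studies, a change in the covariance between brain regions is read as a change in functional connectivity. Temporal dependence also makes sample covariances fluctuate, and separating the two effects is a long-standing difficulty (Hindriks et al., 2016). Little is known about the dependence, and the number of subjects is small.

Let $Y_{it}\in\mathbb R^p$ be the measurement on subject $i=1,\dots,n$ at time $t=1,\dots,T$, with covariance $\Sigma_t$. Santo and Zhong (2020) studied the hypotheses

$$
H_0:\Sigma_1=\cdots=\Sigma_T\qquad\text{versus}\qquad H_1:\Sigma_\tau\ne\Sigma_{\tau+1}\ \text{ for some }\tau. \tag{1}
$$

They sought a tuning-free test with guaranteed error control for large $p$, large $T$ and small $n$, under general dependence. Their guarantee extends that of Zhong, Li and Santo (2019) to diverging $T$. It requires $n\to\infty$, summable temporal dependence and several trace conditions. We ask how many subjects are needed when all these requirements are dropped, and how small a change can then be found.

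The minimax results for covariance testing that we know of assume independent observations. Cai and Ma (2013) found the Frobenius rate for the one-sample problem. Wang, Yu and Rinaldo (2021) and Moen (2024) treated covariance change points in operator norm. For mean changes, Liu, Gao and Samworth (2021) obtained rates under a known bound on the temporal dependence.

Procedures for dependent data usually assume a linear process or mixing, as in Steland (2020) and, for means, Bücher and Decker (2026). Li (2022) gave mean tests for fixed $n\ge3$ that are valid as $p\to\infty$ under a trace condition. For rich classes of dependence, results such as those of Preinerstorfer and Pötscher (2016) show that standard autocorrelation-robust tests lose either their size or their power.

Our theoretical contribution is the following table of minimax rates for the squared Frobenius norm of an interior change. Here $m=n-1$ if the mean curve is unknown and $m=n$ if it is known. The effective length is $N=T/L$, where $L$ measures the dependence under the alternative. Temporal dependence under the null is unrestricted in every cell. In the last column, the spatial covariance has a known bound.

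| | Joint covariance of operator norm at most $L$ | Dependence of range less than $L$ |
|---|---|---|
| $m=1$ | $\min\{p,\ p/\sqrt N+p^2/N\}$ | $p/\sqrt N$ |
| $m\ge2$ | $p/(mN)$ | $p/(mN)$ |

The bounds are nonasymptotic and have no logarithmic gaps. They have three consequences.

First, a single centered trajectory admits a valid and consistent test with no assumption on its temporal dependence. For $p=L=1$, the smallest detectable variance change is of order $T^{-1/4}$.

Second, two centered trajectories, or three subjects, remove the whole cost of unknown dependence, up to constants.

Third, the statistic of Santo and Zhong is not rate optimal. For independent observations with $\Sigma_t=I_p$, its null standard deviation at an interior point is of order $p/(n\sqrt T)$. The optimal rate is smaller by a factor $\sqrt T$.

Computationally, our tests need $O(m^2pT^2)$ operations. In practical terms they have two limitations. Their critical values come from a worst-case inequality and are very conservative, so the results concern rates rather than sharp cutoffs. The single-trajectory results also depend essentially on Gaussianity.

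Section 2 gives the model. Section 3 states the main theorem and constructs the tests. Section 4 treats computation, and Section 5 treats change point identification. The proofs are in the Supplementary material that follows.

## 2. Data model and basic setting

We use the model of Santo and Zhong,

$$Y_{it}=\mu_t+\Gamma_tZ_i,$$

where the $Z_i$ are independent standard normal vectors. Put $C_{st}=\Gamma_s\Gamma_t^\top$, so that $\Sigma_t=C_{tt}$. The block matrix $C=(C_{st})$ may be any positive semidefinite $pT\times pT$ matrix.

If the mean is unknown, we take $m=n-1$ orthonormal contrasts of the subjects. If it is known, we subtract it and put $m=n$. In both cases we obtain independent trajectories $X_i=(X_{it})_{t\le T}\sim N(0,C)$, $i=1,\dots,m$. When $m=1$ we write $x_t=X_{1t}$.

The operator norm is $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

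Fix an integer $1\le L\le T$ and put $N=T/L$. We use the following conditions.

**C1.** $\|\Sigma_t\|\le1$ for all $t$.

**C2.** $\|C\|\le L$.

**C3.** $C_{st}=0$ whenever $|s-t|\ge L$.

Condition C1 fixes the scale. Condition C2 needs neither stationarity nor separability, and it allows long memory because $L$ may grow with $T$. Splitting time into residue classes modulo $L$ shows that C1 and C3 imply C2.

Let $\mathcal A(\rho)$ be the set of models that satisfy C1 and C2 and have exactly one change point $\tau$, with

$$T/4\le\tau\le3T/4,\qquad\|\Sigma_\tau-\Sigma_{\tau+1}\|_F^2\ge\rho .$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Define $\rho^*$ as the infimum of the $\rho$ for which some test has

- size at most $\alpha$ under **every** model satisfying $H_0$, and
- power at least $1-\beta$ on $\mathcal A(\rho)$.

Define $\rho^\circ$ in the same way, adding C1 to the null and C3 to the alternative. Since $\mathcal A(\rho)$ is empty for $\rho>p$, we have $\rho^\circ\le\rho^*\le p$.

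## 3. Homogeneity tests of covariance matrices

**Theorem 1.** *For all $p\ge1$, $T\ge4$ and $1\le L\le T$, with constants depending only on $\alpha$ and $\beta$,*

$$
\begin{aligned}
m=1:&\qquad \rho^*\asymp\min\Big\{p,\ \frac p{\sqrt N}+\frac{p^2}N\Big\},\qquad \rho^\circ\asymp\frac p{\sqrt N};\\
m\ge2:&\qquad \rho^*\asymp\rho^\circ\asymp\frac p{mN}.
\end{aligned}
$$

The lower bound $p/(mN)$ uses a single null covariance and a known temporal structure.

The two terms for $m=1$ have different causes. The term $p/\sqrt N$ arises because dependence can imitate a change. The term $p^2/N$ arises because dependence can conceal one. For $L=1$, the second term remains even if the level is required only for independent observations. Testing is then as hard as estimation, as Diakonikolas and Kane (2021) found under contamination.

We now construct the tests. Let $\mathcal I,\mathcal J$ be disjoint sets of $h$ time points each, and put

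$$U_i=\frac1h\sum_{t\in\mathcal I}X_{it}X_{it}^\top-\frac1h\sum_{t\in\mathcal J}X_{it}X_{it}^\top .$$

We compare an estimate $\hat D$ of $\|EU_1\|_F^2$ with a polynomial $B$ whose mean bounds the null fluctuation of $\hat D$. The statistic $B$ need not be consistent for anything. It is enough that a Gaussian polynomial is rarely much smaller in absolute value than its mean.

For $m\ge2$, let $\hat D$ be a U-statistic of the type used by Chen and Qin (2010), and let $B$ measure the chance agreement between subjects:

$$
\hat D=\frac1{m(m-1)}\sum_{i\ne j}\langle U_i,U_j\rangle,\qquad
B=\frac4{m^2(m-1)}\sum_{i\ne j}\Big(\frac1h\sum_{t\in\mathcal I\cup\mathcal J}X_{it}^\top X_{jt}\Big)^2 .
$$

For $m=1$, let $S_{\mathcal I}=h^{-1}\sum_{t\in\mathcal I}x_tx_t^\top$ and

$$
K_{\mathcal I}=2\operatorname{tr}(S_{\mathcal I}^2)+(\operatorname{tr}S_{\mathcal I})^2-\frac1h\sum_{t\in\mathcal I}|x_t|^4,\qquad
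\hat D=\|U_1\|_F^2,\qquad B=K_{\mathcal I}+K_{\mathcal J}.
$$

Up to sign, $K_{\mathcal I}$ is an unstandardized form of the excess kurtosis of Mardia (1970). If $\Sigma_t=\Sigma$ on $\mathcal I$, then under every temporal dependence

$$
EK_{\mathcal I}=2E\|S_{\mathcal I}-\Sigma\|_F^2+\operatorname{var}(\operatorname{tr}S_{\mathcal I}). \tag{2}
$$

It is known that correlation distorts the empirical distribution of normal variables (Efron, 2007; Azriel and Schwartzman, 2015). Identity (2) turns this distortion into an error bound when $\Sigma$ is unknown.

Define

$$r_1(x)=\frac p{\sqrt x}+\frac{p^2}x,\qquad r_m(x)=\frac p{mx}\quad(m\ge2),$$

and let $c_\alpha=32/(c_0\alpha^5)$, where $c_0$ is the absolute constant in (4) below.

**Theorem 2.** *(a) If $\Sigma_t$ is constant on $\mathcal I\cup\mathcal J$, then $E|\hat D|\le EB$ and $\operatorname{pr}(\hat D>c_\alpha|B|)\le\alpha$.*

*(b) Suppose that $\Sigma_t$ is constant on $\mathcal I$ and on $\mathcal J$, with difference $\Delta$, and that C1 and C2 hold. With $r=r_m(h/L)$,*

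$$
E|B|\lesssim r,\qquad E\big|\hat D-\|\Delta\|_F^2\big|\lesssim r+\sqrt r\,\|\Delta\|_F. \tag{3}
$$

*Hence $\operatorname{pr}(\hat D>c_\alpha|B|)\ge1-\beta$ when $\|\Delta\|_F^2/r$ exceeds a constant depending only on $\alpha$ and $\beta$.*

To test (1), take $\mathcal I$ and $\mathcal J$ to be the first and last $\lfloor T/4\rfloor$ time points. This test is scale invariant and does not use $L$. Identity (2) also gives a confidence ball.

**Corollary 1.** *For every centered Gaussian sequence with $\Sigma_t=\Sigma$ on $\mathcal I$,*

$$\operatorname{pr}\big(\|S_{\mathcal I}-\Sigma\|_F^2\le c_\alpha|K_{\mathcal I}|\big)\ge1-\alpha .$$

*Under C1 and C2, $E|K_{\mathcal I}|\lesssim r_1(h/L)$.*

When $p^2\ge h/L$, this bound has the order of the mean squared error of a sample covariance from $h/L$ independent standard normal vectors.

The single-trajectory test above is uninformative when $p\gtrsim N$. For that regime we use the two-sample statistic of Li and Chen (2012), with a new normalizer. Let $h\ge2$. Set $b_{ss}=0$, set $b_{st}=1/\{h(h-1)\}$ for distinct $s,t$ in the same set, and set $b_{st}=-1/h^2$ for $s,t$ in different sets. Define

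$$
Q=\sum_{s,t\in\mathcal I\cup\mathcal J}b_{st}(x_s^\top x_t)^2,\qquad
W_{\mathcal I}=\frac1{h(h-1)}\sum_{s\ne t\in\mathcal I}\Big\{(x_s^\top x_t)^2-\frac{(|x_s|^2-|x_t|^2)^2}4\Big\},
$$

and $W=W_{\mathcal I}+W_{\mathcal J}$.

**Theorem 3.** *For a sufficiently large absolute constant $c_1$, consider the test that rejects when*

$$Q>c_1\alpha^{-5}\big(|W|+p/\sqrt h\big).$$

*(a) Under $H_0$ and C1, its size is at most $\alpha$ for every temporal dependence.*

*(b) Suppose that C1 holds, that the $x_t$, $t\in\mathcal I\cup\mathcal J$, are independent, and that $\Sigma_t$ is constant on each set, with difference $\Delta$. The power is at least $1-\beta$ when $\|\Delta\|_F^2\sqrt h/p$ exceeds a constant depending only on $\alpha$ and $\beta$.*

Under C3, part (b) applies to time points spaced $L$ apart. We do not know whether the rate $p/\sqrt h$ is attainable in every dimension without C1 under the null.

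Gaussianity cannot simply be dropped when $m=1$. The equal mixture of an alternative with $\tau=T/2$ and its time reversal has constant covariance. A test that is valid for this mixture has power at most $2\alpha$ at that alternative.

## 4. Computation

All the statistics are sums of products of the inner products $X_{is}^\top X_{jt}$. For example,

$$\langle U_i,U_j\rangle=\sum_{s,t}a_sa_t(X_{is}^\top X_{jt})^2,$$

where $a_t=1/h$ on $\mathcal I$ and $a_t=-1/h$ on $\mathcal J$. One test therefore costs $O(m^2ph^2)$ operations, and no $p\times p$ matrix is formed.

The scan in Section 5 uses at most $T/h$ tests at each dyadic scale $h$, so it costs $O(m^2pT^2)$ in total. Santo and Zhong report $O(n^2pT^4)$ for their test, or $O(n^2pT^3)$ with an approximate quantile.

## 5. Change point identification

Let $\tau_1<\dots<\tau_q$ be all the $t$ with $\Sigma_t\ne\Sigma_{t+1}$. Put $\tau_0=0$, $\tau_{q+1}=T$ and

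$$\Delta_k=\Sigma_{\tau_k}-\Sigma_{\tau_k+1},\qquad g_k=\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k).$$

For $h\in\{1,2,4,\dots\}$ and $j\ge1$ with $(j+2)h\le T$, define the window

$$w=\{t:(j-1)h<t<(j+2)h\}.$$

Let $\hat D_w$ and $B_w$ be the statistics of Theorem 2 for $\mathcal I=((j-1)h,jh]$ and $\mathcal J=((j+1)h,(j+2)h]$.

A Bonferroni correction of $c_\alpha$ would cost a power of $T$. We avoid this by comparing the normalizers within each scale. Let $B_{h,(i)}$ be the $i$th largest $|B_w|$ at scale $h$, taken as zero if there are fewer than $i$ windows. Put

$$\tilde B_w=\min_{i\ge1}\ i^8\max\{|B_w|,B_{h,(i)}\},\qquad \ell=\log(eT/\alpha).$$

Flag $w$ if $\hat D_w>c_2\alpha^{-4}\ell^6\tilde B_w$. Go through the flagged windows in order of increasing length, and retain each one that is disjoint from those already retained. Let $\hat q$ be the number retained.

**Theorem 4.** *There are absolute constants $c_2,c_3$ such that the following hold for every $m\ge1$.*

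*(a) For every $C$, with probability at least $1-\alpha$, every flagged window contains a change point. In particular, $\hat q\le q$.*

*(b) Assume C1 and C2. Suppose that for each $k$ there is a dyadic $h_k\le g_k/6$ with*

$$\|\Delta_k\|_F^2\ge c_3\alpha^{-4}(q\ell)^8\,r_m(h_k/L).$$

*Then, with probability at least $1-2\alpha$, we have $\hat q=q$ and each $\tau_k$ lies in a retained window of fewer than $3h_k$ points.*

The change points may be close to the ends of the sequence. For bounded $q$ and $g_k\asymp T$, the signal condition with $h_k\asymp T$ matches Theorem 1 up to logarithmic factors. We do not claim that the window lengths are optimal for stronger signals.

## Supplementary material

### S1. Gaussian tools

Let $P$ be a polynomial of degree at most four in a Gaussian vector of any dimension. By Theorem 8 of Carbery and Wright (2001), there is an absolute constant $c_0>0$ such that

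$$\operatorname{pr}\big(|P|<c_0\varepsilon^4E|P|\big)\le\varepsilon\qquad(\varepsilon>0). \tag{4}$$

By hypercontractivity (Janson, 1997, Chapters 5 and 6), there is an absolute constant $c$ such that

$$\operatorname{pr}\big(|P|>cu^2E|P|\big)\le e^{-u}\qquad(u\ge1). \tag{5}$$

We write ${:}P{:}$ for the Wick product and use Wick's formulas (Janson, 1997, Chapter 3). If $P=\sum a_{i_1\dots i_k}z_{i_1}\cdots z_{i_k}$ with $z$ standard normal, then

$$E({:}P{:})^2\le k!\sum a_{i_1\dots i_k}^2. \tag{6}$$

We also use three standard facts.

- An $a\times b$ standard Gaussian matrix has mean operator norm at most $\sqrt a+\sqrt b$.
- A $\lambda$-Lipschitz function of a standard normal vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$.
- The standard normal density $\varphi$ satisfies the log-Sobolev inequality $\mathrm{KL}(f\,\|\,\varphi)\le\frac12E_f|\nabla\log(f/\varphi)|^2$.

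For one trajectory, put $\xi_t=x_tx_t^\top-\Sigma_t$ and $H_t={:}|x_t|^4{:}$. For symmetric matrices, put

$$\langle A,A'\rangle_*=2\langle A,A'\rangle+\operatorname{tr}A\operatorname{tr}A',$$

with norm $\|\cdot\|_*$. Finally, put

$$
\omega_{st}=(\operatorname{tr}C_{st})^2+\operatorname{tr}(C_{st}^2)+\|C_{st}\|_F^2,\qquad
\gamma=\frac1{h^2}\sum_{s,t\in\mathcal I\cup\mathcal J}\|C_{st}\|_F^2 .
$$

Then $(\operatorname{tr}C_{st})^2\le\omega_{st}\le(p+2)\|C_{st}\|_F^2$. Wick's formulas give

$$|x_t|^4=H_t+2\langle\xi_t,\Sigma_t\rangle_*+\|\Sigma_t\|_*^2, \tag{7}$$

$$E\langle\xi_s,\xi_t\rangle=\omega_{st}-\|C_{st}\|_F^2,\qquad E(\operatorname{tr}\xi_s\operatorname{tr}\xi_t)=2\|C_{st}\|_F^2,\qquad E\langle\xi_s,\xi_t\rangle_*=2\omega_{st}, \tag{8}$$

$$EH_t=0,\qquad EH_sH_t=8\|C_{st}\|_F^4+16\|C_{st}C_{ts}\|_F^2\le24\|C_{st}\|_F^4. \tag{9}$$

Under C1, $\|C_{st}\|_F^2\le p$. A positive semidefinite matrix satisfies $\|A\|_F^2\le\|A\|\operatorname{tr}A$, so C1 and C2 give

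$$\gamma\le2pL/h. \tag{10}$$

### S2. Proofs of Theorem 2 and Corollary 1

Assume that $\Sigma_t$ is constant on each of $\mathcal I$ and $\mathcal J$.

*The case $m=1$.* Let $\Sigma$ be the covariance on $\mathcal I$. Expanding $\|S_{\mathcal I}\|_*^2$ about $\Sigma$ and using (7) gives

$$K_{\mathcal I}=\|S_{\mathcal I}-\Sigma\|_*^2-\frac1h\sum_{t\in\mathcal I}H_t. \tag{11}$$

Taking expectations proves (2). Applying (2) on both sets gives

$$E\|U_1-\Delta\|_F^2\le EK_{\mathcal I}+EK_{\mathcal J}=EB.$$

For $\Delta=0$, this is the moment inequality in (a).

Under C1 and C2, relations (8)–(11) give

$$E|K_{\mathcal I}|\le2(p+2)\gamma+(24p\gamma)^{1/2}\lesssim r_1(h/L),$$

and likewise for $\mathcal J$. Now (3) follows from

$$\hat D-\|\Delta\|_F^2=\|U_1-\Delta\|_F^2+2\langle\Delta,U_1-\Delta\rangle .$$

*The case $m\ge2$.* For $i\ne j$ we have $E(X_{is}^\top X_{js}X_{it}^\top X_{jt})=\|C_{st}\|_F^2$. Hence $E|B|=EB=4\gamma/m$.

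Let $\Omega=\operatorname{cov}(\operatorname{vec}U_1)$. The cross-covariance of $\operatorname{vec}\xi_s$ and $\operatorname{vec}\xi_t$ is the sum of $C_{st}\otimes C_{st}$ and a row permutation of that matrix. Its Frobenius norm is at most $2\|C_{st}\|_F^2$, so $\|\Omega\|_F\le2\gamma$.

The statistic $\hat D$ has mean $\|\Delta\|_F^2$. Its Hoeffding decomposition gives

$$
\operatorname{var}\hat D=\frac4m(\operatorname{vec}\Delta)^\top\Omega\operatorname{vec}\Delta+\frac{2\|\Omega\|_F^2}{m(m-1)}
\le\frac{8\gamma\|\Delta\|_F^2}m+\frac{16\gamma^2}{m^2}.
$$

For $\Delta=0$, this yields $E|\hat D|\le EB$. Together with (10), it yields (3).

*Size and power.* Under (a), Markov's inequality and (4) show that each of the events

$$\hat D\le(2/\alpha)EB,\qquad |B|\ge c_0(\alpha/2)^4EB$$

has probability at least $1-\alpha/2$. On their intersection, $\hat D\le c_\alpha|B|$. The same argument applied to (2) proves the coverage in Corollary 1.

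Under (b), Markov's inequality and (3) show that, with probability at least $1-\beta$,

$$|B|\lesssim r/\beta,\qquad \tfrac12\|\Delta\|_F^2-\hat D\lesssim r/\beta^2 .$$

This proves the power statement. ∎

### S3. Proof of Theorem 3

By (7), if $\Sigma_s=\Sigma_t$ then

$$
(x_s^\top x_t)^2-\tfrac14(|x_s|^2-|x_t|^2)^2=\tfrac12\langle\xi_s,\xi_t\rangle_*-\tfrac14(H_s+H_t). \tag{12}
$$

The mean of this expression is $\omega_{st}\ge0$.

For part (a), restrict $C$ and all sums to $\mathcal I\cup\mathcal J$. Put

$$
\omega=EW,\qquad\omega'=\frac1{h^2}\sum_{s\in\mathcal I,t\in\mathcal J}\omega_{st},\qquad
\sigma=\omega+\frac p{\sqrt h},\qquad
\eta=\frac1{h^2}\Big(\sum_{s,t,u,v}\langle C_{su},C_{tv}\rangle^2\Big)^{1/2}.
$$

*Step 1: the mean.* With $a_t$ as in Section 4, (8) gives

$$\sum_{s,t}a_sa_t\|C_{st}\|_F^2=\tfrac12\operatorname{var}(\operatorname{tr}U_1)\ge0. \tag{13}$$

Since $b_{st}\ge a_sa_t$ for $s\ne t$, it follows that $\sum b_{st}\|C_{st}\|_F^2\ge-2p/h$. The rows of $(b_{st})$ sum to zero, so $Q=\sum b_{st}\langle\xi_s,\xi_t\rangle$. By (8),

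$$EQ\le\omega-2\omega'+2p/h\le2\sigma-2\omega'. \tag{14}$$

*Step 2: a bound for $\gamma$.* Use (8), the inequality $E\|\sum_{t\in\mathcal I}\xi_t\|_F^2\ge0$ and the bound $\omega_{tt}\le3p^2$ to get

$$\sum_{s,t\in\mathcal I}\|C_{st}\|_F^2\le\sum_{s,t\in\mathcal I}\omega_{st}\le h^2EW_{\mathcal I}+3hp^2.$$

The same holds for $\mathcal J$. By (13), the cross terms in $\gamma$ sum to at most the within-set terms. Hence $\gamma\le2\omega+12p^2/h$. Considering which of these two terms is larger, we obtain

$$\min(\gamma,\gamma^2)\lesssim\sigma^2. \tag{15}$$

*Step 3: a bound for $\eta$.* Let $V$ be a centered Gaussian matrix whose rows have cross-covariances $\tilde C_{su}$, and let $V'$ be an independent copy. Define

$$\Psi(V)=\operatorname{cov}\{\operatorname{vec}(V^\top V')\}=\sum_{s,u}\tilde C_{su}\otimes\tilde C_{su}.$$

We need two bounds:

$$\|\Psi(V)\|_F\le\operatorname{tr}\Psi(V)=\|EVV^\top\|_F^2, \tag{16}$$

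$$\|\Psi(V)\|_F^2\le\|EVV^\top\|\,\|EV^\top V\|\sum_{s,u}\|\tilde C_{su}\|_F^2. \tag{17}$$

The first holds because $\Psi(V)$ is positive semidefinite.

For the second, note that $\|\Psi(V)\|_F^2=\sum\langle\tilde C_{su},\tilde C_{tv}\rangle^2$. This is the squared Frobenius norm of the Gram matrix of the family $(\tilde C_{su})$. It is at most the trace of that matrix times its largest eigenvalue. The eigenvalue is the supremum, over $\|A\|_F=\|F\|_F=1$, of

$$\Big\langle F,\sum_{s,u}A_{su}\tilde C_{su}\Big\rangle^2=\big(E\langle VF,AV\rangle\big)^2\le\|EV^\top V\|\,\|EVV^\top\|.$$

This proves (17).

Now let $V_{\mathcal I}$ have rows $x_t^\top$, $t\in\mathcal I$, and put $R=EV_{\mathcal I}V_{\mathcal I}^\top=(\operatorname{tr}C_{st})$. Let $P$ be the spectral projection of $R$ onto the eigenvalues above $2p$, and let $P^\perp=I_h-P$.

The diagonal entries of $R$ equal $\operatorname{tr}\Sigma\le p$. Each eigenvalue $\lambda>2p$ therefore satisfies $\lambda\le2(\lambda-\operatorname{tr}\Sigma)$. By (16),

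$$\|\Psi(PV_{\mathcal I})\|_F\le4\|R-(\operatorname{tr}\Sigma)I_h\|_F^2\le4h^2EW_{\mathcal I}.$$

For $V=P^\perp V_{\mathcal I}$, the three factors in (17) are at most $2p$, $h$ and $h^2p$. Here we use that a projection increases neither $EV^\top V$ nor the Frobenius norm of the joint covariance. Thus

$$\|\Psi(P^\perp V_{\mathcal I})\|_F\le\sqrt2\,ph^{3/2}.$$

We have $V^\top V'=(PV)^\top PV'+(P^\perp V)^\top P^\perp V'$ for $V=V_{\mathcal I}$, and we split $V_{\mathcal J}$ in the same way. The covariance of a sum of four random vectors is at most four times the sum of their covariances, in the semidefinite order. Since $h^2\eta=\|\sum C_{su}\otimes C_{su}\|_F$, we conclude that

$$\eta\le4\big(4\omega+2\sqrt2\,p/\sqrt h\big)\le16\sigma. \tag{18}$$

*Step 4: the variance.* Wick's product formula gives $Q-EQ=Q_4+2Q_2+2Q_2'$, where

$$
Q_4=\sum b_{st}\,{:}(x_s^\top x_t)^2{:},\qquad
Q_2=\sum b_{st}(\operatorname{tr}C_{st})\,{:}x_s^\top x_t{:},\qquad
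Q_2'=\sum b_{st}\,{:}x_s^\top C_{ts}x_t{:}.
$$

We have $|b_{st}|\le2/h^2$ and $\langle\Gamma_s^\top\Gamma_t,\Gamma_u^\top\Gamma_v\rangle=\langle C_{su},C_{tv}\rangle$. By (6) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
EQ_4^2&\le24\sum b_{st}b_{uv}\langle C_{su},C_{tv}\rangle^2\le96\eta^2,\\
EQ_2^2&\le2h^2\eta\sum b_{st}^2(\operatorname{tr}C_{st})^2\le8\eta(\omega+2\omega'),\\
E(Q_2')^2&\le2\|C\|^2\sum b_{st}^2\|C_{st}\|_F^2\le8\gamma\min(4,\gamma).
\end{aligned}
$$

The last line uses $\|C\|\le2h$, which follows from C1, and $\|C\|^2\le\|C\|_F^2=h^2\gamma$. With (15) and (18), these bounds give $\operatorname{var}Q\lesssim\sigma^2+\sigma\omega'$.

*Step 5: the size.* By (14) and Chebyshev's inequality, with probability at least $1-\alpha/2$,

$$Q\le2\sigma-2\omega'+c\alpha^{-1/2}\big(\sigma+\sqrt{\sigma\omega'}\big)\lesssim\sigma/\alpha .$$

The negative term $-2\omega'$ absorbs the square root. By (4), $\omega\lesssim\alpha^{-4}|W|$ with probability at least $1-\alpha/2$. This proves (a).

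*Step 6: the power.* Under (b),

$$Q=\|\Delta\|_F^2+2\langle\Delta,U_1-\Delta\rangle+\sum b_{st}\langle\xi_s,\xi_t\rangle .$$

By independence, $\operatorname{var}\langle\Delta,U_1\rangle\le4\|\Delta\|_F^2/h$. For $s\ne t$, both $\langle\xi_s,\xi_t\rangle$ and $\operatorname{tr}\xi_s\operatorname{tr}\xi_t$ have mean zero and second moment at most $4p^2$. Terms from different unordered pairs are uncorrelated. Using also (9) and (12), we get

$$EQ=\|\Delta\|_F^2,\qquad\operatorname{var}Q\lesssim\|\Delta\|_F^2/h+p^2/h^2,\qquad EW^2\lesssim p^2/h .$$

Chebyshev's inequality proves (b). ∎

### S4. Proof of Theorem 1

**Upper bounds.** Theorem 2 with $h=\lfloor T/4\rfloor$ bounds $\rho^*$ by a constant times $r_m(N)$. Recall also that $\rho^\circ\le\rho^*\le p$.

It remains to bound $\rho^\circ$ for $m=1$. If $N<8$, the bound $\rho^\circ\le p$ suffices. Otherwise apply Theorem 3 with

$$h=\lfloor N/4\rfloor,\qquad\mathcal I=\{1,1+L,\dots,1+(h-1)L\},\qquad\mathcal J=T+1-\mathcal I .$$

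**Reductions for the lower bounds.** Put $\varepsilon=(1-\alpha-\beta)/3$. We construct sub-probability measures $\nu_0$ on null covariances and $\nu_1$ on alternative covariances, all satisfying C1. The measure $\nu_1$ will have mass at least $1-\varepsilon$. The resulting mixtures will satisfy

$$E_{\nu_1}\phi\le E_{\nu_0}\phi+\varepsilon \tag{19}$$

for every test $\phi(X_1,\dots,X_m)\in[0,1]$. A test of size $\alpha$ and power $1-\beta$ would then give $(1-\beta)(1-\varepsilon)\le\alpha+\varepsilon$, which is false.

If the mean is unknown, draw $\mu$ from $N\{0,(TI_{pT}-C)/n\}$ given $C$. This is possible because C1 implies $\|C\|\le T$. Then $\sqrt n\,\bar Y\sim N(0,TI_{pT})$ is independent of $(C,X_1,\dots,X_m)$. So (19) extends to tests based on all the data.

It suffices to work with sequences of length $2h$, where $h=\lceil N\rceil\le2N$, whose alternatives change after time $h$ and have $\|C\|\le1$. To see this, put $\tau=\lfloor T/2\rfloor$. Split each of $[1,\tau]$ and $(\tau,T]$ into $h$ consecutive, possibly empty blocks of at most $L$ points. Repeat the $j$th vector of the short sequence throughout block $j$.

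This map preserves (19), C1, $H_0$ and the size of the change. The resulting alternatives satisfy C2. They also satisfy C3 if the short sequence is independent over time.

Below, $a$ is a sufficiently large constant depending only on $\varepsilon$.

**The bound $p/\sqrt N$ for $\rho^\circ$ when $m=1$.** Let $d=\lceil ap\sqrt h\rceil$, and let $G$ be a $d\times p$ standard Gaussian matrix. Put

$$x_t=\frac{G^\top u_t}{2\sqrt d}\qquad(t\le h),$$

where the $u_t$ are independent of each other and of $G$. For $t>h$, let the $x_t$ be independent $N(0,I_p/4)$ vectors, independent of everything else. We compare two choices of $u_t$.

- Let $u_t$ be uniform on the sphere of radius $\sqrt d$. Given all the $u_t$, the sequence is Gaussian with $\Sigma_t=I_p/4$ for every $t$. This defines $\nu_0$.
- Let $u_t\sim N(0,I_d)$. Given $G$, the sequence is Gaussian and independent over time, with change $\Delta=(G^\top G/d-I_p)/4$.

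Let $\nu_1$ be the second prior, restricted to the event

$$\|G\|\le2\sqrt d,\qquad\|\Delta\|_F^2\ge c_0(\varepsilon/2)^4p^2/(16d).$$

The first condition gives C1 and fails with probability at most $e^{-d/8}\le\varepsilon/2$. The second fails with probability at most $\varepsilon/2$, by (4) and $E\|\Delta\|_F^2=p(p+1)/(16d)$. So $\nu_1$ has mass at least $1-\varepsilon$, and its signal is at least a constant times $p/\sqrt h$.

To verify (19), condition on $G$ in both unrestricted mixtures. By rotation invariance, $G^\top u_t$ has the law of $(G^\top G)^{1/2}v$, where $v$ consists of the first $p$ coordinates of $u_t$. We therefore need an entropy form of the comparison between spherical and Gaussian coordinates of Diaconis and Freedman (1987).

In the spherical case, $v$ has density $f(v)\propto(1-|v|^2/d)_+^{(d-p-2)/2}$. The log-Sobolev inequality gives

$$
\mathrm{KL}(f\,\|\,\varphi)\le\frac12E\Big\{|v|^2\Big(1-\frac{d-p-2}{d-|v|^2}\Big)^2\Big\}=\frac{p(p+2)}{d(d-p-4)}\le\frac{6p^2}{d^2}.
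$$

For the equality, weight the law of $v$ by $|v|^2/p$. Then $y=|v|^2/d$ has the $\mathrm{Beta}\{p/2+1,(d-p)/2\}$ law, for which

$$E(1-y)^{-1}=\frac d{d-p-2},\qquad E(1-y)^{-2}=\frac{d(d-2)}{(d-p-2)(d-p-4)}.$$

Summing over $t\le h$, the divergence between the mixtures is at most $6hp^2/d^2\le6/a^2$. Pinsker's inequality gives (19).

**The bound $p^2/(p+N)$ for $\rho^*$ when $m=1$.** Let $\theta=(A,A',F)$, where $A,A'$ are symmetric $p\times p$ matrices and $F$ is $h\times h$. Define

$$
C_\theta=\frac12I_{2hp}+\begin{pmatrix}I_h\otimes(A+A')&F\otimes I_p\\F^\top\otimes I_p&I_h\otimes(A-A')\end{pmatrix},\qquad
|\theta|=\|A\|+\|A'\|+\|F\|.
$$

If $|\theta|\le1/4$, the eigenvalues of $C_\theta$ lie in $[1/4,3/4]$. The change is $2A'$. Let $f_\theta$ be the density of $N(0,C_\theta)$.

Give each matrix space the Frobenius inner product. Let $\square$ be the Laplacian in $A$ minus the Laplacians in $A'$ and $F$. We claim that

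$$\square f_\theta=0\qquad(|\theta|<1/2). \tag{20}$$

Arrange a frequency vector $\zeta\in\mathbb R^{2hp}$ as two $h\times p$ matrices $V_1,V_2$, and put $M_j=V_j^\top V_j$. Then

$$\zeta^\top C_\theta\zeta=\tfrac12|\zeta|^2+\langle A,M_1+M_2\rangle+\langle A',M_1-M_2\rangle+2\langle F,V_1V_2^\top\rangle .$$

Hence $\square$ multiplies the characteristic function $\exp(-\zeta^\top C_\theta\zeta/2)$ by

$$\tfrac14\|M_1+M_2\|_F^2-\tfrac14\|M_1-M_2\|_F^2-\|V_1V_2^\top\|_F^2=0 .$$

This proves (20).

As in the mean value theorem of Ásgeirsson (1937), equation (20) suggests that averaging over $A$ is equivalent to averaging over $(A',F)$. We need a cutoff to keep $C_\theta$ positive definite.

Put $k=p+h$. The dimension of $\theta$ is $d=p(p+1)+h^2\le k^2$. Choose orthonormal coordinates in each of the three matrix spaces. Let $\chi$ be the indicator of $\{|\theta|\le3/16\}$, convolved in each coordinate with a fixed smooth density rescaled to $[-1/(16d),1/(16d)]$. Then

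$$0\le\chi\le1,\qquad\chi=1\ \text{ for }|\theta|\le1/8,\qquad\chi=0\ \text{ for }|\theta|>1/4,$$

and $|\partial_j\chi|\lesssim d$, $|\partial_j^2\chi|\lesssim d^2$. On the support of $\chi$, the Cauchy–Schwarz inequality and the Gaussian Fisher information give

$$\|\partial_jf_\theta\|_{L^1}\le\big[\tfrac12\operatorname{tr}\{(C_\theta^{-1}\partial_jC_\theta)^2\}\big]^{1/2}\le4\sqrt k .$$

By (20) and the product rule,

$$\|\square(\chi f_\theta)\|_{L^1}\lesssim k^6\,\mathbf 1\{|\theta|\ge1/8\}. \tag{21}$$

Let $G_0,G_1,G_2$ be independent standard Gaussian elements of the three spaces. With $\delta=1/(a\sqrt k)$, define

$$\theta_s=\delta\big(\sqrt s\,G_0,\ \sqrt{1-s}\,G_1,\ \sqrt{1-s}\,G_2\big),\qquad\bar f_s=E\{\chi(\theta_s)f_{\theta_s}\},\qquad0\le s\le1 .$$

The function $\|G_0\|+\|G_1\|+\|G_2\|$ is $\sqrt3$-Lipschitz and has mean at most $6\sqrt k$. For $a\ge96$, concentration gives

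$$\operatorname{pr}(|\theta_s|\ge1/8)\le e^{-a^2k/1536}.$$

Gaussian integration by parts gives $\partial_s\bar f_s=\frac12\delta^2E\{\square(\chi f_\theta)|_{\theta=\theta_s}\}$. Integrating over $s$ and using (21),

$$\|\bar f_1-\bar f_0\|_{L^1}\lesssim k^6e^{-a^2k/1536}.$$

For large $a$, this distance is at most $\varepsilon$, uniformly in $k\ge2$.

Let $\nu_0$ be the law of $\theta_1$ weighted by $\chi$. It is carried by independent and identically distributed sequences. Let $\nu_1$ be the law of $\theta_0$ weighted by $\chi$ and restricted to

$$\|2A'\|_F^2\ge2c_0(\varepsilon/2)^4\delta^2p^2 .$$

Since $E\|2\delta G_1\|_F^2=2\delta^2p(p+1)$, inequality (4) and the concentration bound show that $\nu_1$ has mass at least $1-\varepsilon$. The restriction can only decrease $E_{\nu_1}\phi$, so (19) holds. The signal is at least a constant times $p^2/(p+h)$.

Together with the previous bound and $\rho^*\ge\rho^\circ$, this settles the case $m=1$.

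**The bound $p/(mN)$ for $\rho^\circ$.** This rate is familiar from Cai and Ma (2013). To cover all dimensions, we use a permutation prior as in the broken sample problem (Bai and Hsing, 2005).

Put $M=mh$ and $z=1/(aM)$. All observations are independent. Under the null, their covariance is $I_p/2$. Under the alternative, the $M$ observations with $t\le h$ have covariance $(I_p+\sqrt z\,R)/2$. For $p\ge2$, take

$$R=\begin{pmatrix}0&\Pi\\\Pi^\top&0\end{pmatrix},$$

padded with zeros if $p$ is odd, where $\Pi$ is a uniform permutation matrix of order $\lfloor p/2\rfloor$. The signal is at least $pz/6$.

With $R'$ an independent copy of $R$, the second moment of the mixture likelihood ratio is

$$E\det(I-zRR')^{-M/2}=E\det(I-z\Pi)^{-M}=E\prod_{l\ge1}(1+\epsilon_l)^{n_l}.$$

Here $n_l$ counts the cycles of $\Pi$ of length $l$, and $\epsilon_l=(1-z^l)^{-M}-1\le2Mz^l$ for $a\ge2$. The cycle counts satisfy

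$$E\prod_l\binom{n_l}{j_l}\le\prod_l\frac1{l^{j_l}j_l!}.$$

The second moment is therefore at most $\exp(\sum_l\epsilon_l/l)\le e^{4/a}$.

For $p=1$, take $R=1$. The signal is $z/4$, and the second moment is $(1-z)^{-M/2}\le e^{4/a}$.

In both cases the total variation distance is at most $\frac12(e^{4/a}-1)^{1/2}\le\varepsilon$. This gives (19) and completes the proof. ∎

### S5. Proof of Theorem 4

There are at most $2\ell$ scales and at most $2T$ windows.

*(a)* At each scale, list the windows that contain no change point as $w_1,w_2,\dots$, in decreasing order of $EB_w$. Apply (4) to $B_{w_i}$ with $\varepsilon=\alpha/(8\ell i^2)$. With probability at least $1-\alpha/2$, at all scales and for all $i$,

$$EB_{w_i}\le\kappa i^8|B_{w_i}|,\qquad\kappa=(8\ell/\alpha)^4/c_0 .$$

Work on this event, and fix $w=w_j$ and $i\ge1$. If $j\le i$, then $EB_w\le\kappa i^8|B_w|$. If $j>i$, then

$$EB_w\le\min_{i'\le i}EB_{w_{i'}}\le\kappa i^8\min_{i'\le i}|B_{w_{i'}}|\le\kappa i^8B_{h,(i)} .$$

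Minimizing over $i$ gives $EB_w\le\kappa\tilde B_w$.

By Theorem 2(a) and (5) with $u=2\ell$, all these windows satisfy $\hat D_w\lesssim\ell^2EB_w$ with probability at least $1-\alpha/2$. On the intersection of the two events, none of them is flagged if $c_2$ is large enough.

*(b)* Consider the windows for which $\Sigma_t$ is constant on $\mathcal I$ and on $\mathcal J$, with difference $\Delta_w$. By (3) and (5), with probability at least $1-\alpha$, all of them satisfy

$$|B_w|\lesssim\ell^2r_m(h/L),\qquad\tfrac12\|\Delta_w\|_F^2-\hat D_w\lesssim\ell^4r_m(h/L).$$

At each scale there are at most $3q$ other windows, because each change point lies in at most three windows. Taking $i=3q+1$ in the definition of $\tilde B_w$ gives $\tilde B_w\lesssim q^8\ell^2r_m(h/L)$ for the windows under consideration.

For each $k$, take the window at scale $h_k$ with $jh_k\le\tau_k<(j+1)h_k$. It contains $\tau_k$, and its two sets lie in the segments on either side of $\tau_k$. It is therefore flagged if $c_3$ is large enough.

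This window is either retained or meets a retained window that is no longer than it. In both cases, a retained window of fewer than $3h_k$ points lies at distance less than $6h_k\le g_k$ from $\tau_k$ throughout. On the event in (a), it contains a change point, which can only be $\tau_k$. Hence $\hat q\ge q$, and (a) gives $\hat q\le q$. ∎
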